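# Graded Hard Thresholding Pursuit: All Vectors on a Fixed Support from a Nearly Optimal Number of Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be the random sampling matrix of a bounded orthonormal system of $N$ functions, for instance a random partial Fourier or Walsh matrix, and let $S$ be a set of $s$ indices fixed before the samples are drawn. It is shown that $m\asymp s\ln(N)(\ln\ln(16s))^2$ samples suffice, with high probability, for Graded Hard Thresholding Pursuit to recover every vector with support $S$ in exactly $s$ iterations, whatever the magnitudes and phases of its entries. When $\ln N\ge\ln^3 s$, the optimal order $m\asymp s\ln N$ suffices. The recovery tolerates any measurement error whose norm is at most a fixed fraction of the smallest nonzero entry. The same samples give the robust null space property relative to $S$, so basis pursuit also recovers all these vectors. For Walsh matrices with $s\asymp\sqrt N$, the restricted isometry property requires almost $\ln N$ times more samples. The proofs rest on a new estimate for the correlation between the columns in $S$ and all small sets of other columns.

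*Key words and phrases:* compressive sensing, hard thresholding, bounded orthonormal systems, nonuniform sparse recovery, null space property, mirror descent.

*AMS classification:* 94A12, 60B20, 65F10, 41A46.

## 1 Introduction

We consider the reconstruction of a vector $x\in\mathbb C^N$ with $s$ nonzero entries from $m\ll N$ measurements $y=Ax+e$. The matrix comes from a bounded orthonormal system, that is, from functions $\phi_1,\dots,\phi_N$ that are orthonormal for a probability measure $\nu$ and bounded in modulus by a constant $K\ge1$. This *random sampling matrix* has entries
$$A_{i,\ell}=\phi_\ell(t_i)/\sqrt m,$$
where $t_1,\dots,t_m$ are drawn independently from $\nu$. Random partial Fourier and Walsh matrices are examples with $K=1$. Recovery with high probability can be sought in three settings:

- the nonuniform setting, where one vector is fixed before the draw;
- the fixed-support setting, where a set $S$ of size $s$, unknown to the algorithm, is fixed before the draw and all vectors supported on $S$ must be recovered;
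- the uniform setting, where all $s$-sparse vectors must be recovered.

Our main subject is the graded hard thresholding pursuit (GHTP) of Bouchot, Foucart, and Hitczenko [3]. From $S^0=\emptyset$ and $x^0=0$, it computes
$$
\begin{aligned}
(\mathrm{GHTP}_1)\quad&S^n:=\text{a set of $n$ indices at which }|x^{n-1}+A^*(y-Ax^{n-1})|\text{ is largest},\\
(\mathrm{GHTP}_2)\quad&x^n:=\operatorname{argmin}\{\|y-Az\|_2:\ \operatorname{supp}(z)\subseteq S^n\}.
\end{aligned}
$$
At least $s$ iterations are needed. It was proved in [3] that $s$ iterations are enough for two special shapes of $x$. For Fourier measurements, the result [3, Proposition 10] uses $m\asymp s\ln N$ samples and assumes that the sorted entries of $x$ decay geometrically. The authors expected that $s$ iterations suffice for every shape, and they suggested that their Fourier result extends beyond geometric decay.

For general shapes, the analysis of such algorithms goes through the restricted isometry constant $\delta_k$, the largest value of $\|A_T^*A_T-I\|$ over sets $T$ of size at most $k$. This constant is small for $k\asymp s$ when $m\asymp s\ln^2(s)\ln(N)$, see [11, 5]. Burstein, Iosevich, and Krause [6] recently reached $m\asymp s\ln(2s)\ln(2eN/s)$ for rows of flat unitary matrices. By the lower bound of [2] for Walsh matrices, this route cannot be improved further in general. Basis pursuit needs only $m\asymp s\ln N$ samples [8, 7], but these results treat one sign pattern at a time. For orthogonal matching pursuit, the analysis in [13] at this sampling rate covers the first iteration. Purpose-built sparse Fourier algorithms handle one vector with $O(s\ln N)$ specially designed samples in fixed dimension [12], or with $O(s\ln s\ln N)$ samples in any dimension [15].

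This paper shows that the fixed-support setting costs almost no more than the nonuniform one. For every bounded orthonormal system, the condition
$$m\ge Cs\min\big\{\ln(N)(\ln\ln N)^2,\ \ln N+\ln^3s\big\}\tag{1}$$
ensures with high probability that (GHTP) recovers all vectors with support $S$ in exactly $s$ iterations, provided that $\|e\|_2$ is at most one hundredth of the smallest nonzero absolute entry, see Theorem 12. The same condition guarantees stable and robust recovery by basis pursuit for all sign patterns on $S$ at once, see Theorem 14. Condition (1) holds with $m\asymp s\ln N$ when $\ln N\ge\ln^3s$, and with $m\asymp s\ln(N)(\ln\ln(16s))^2$ in all cases. We do not know whether the doubly logarithmic factor can always be removed. The constant $C$ given by the proof is very large.

The key notion is the following. Given an integer $1\le r\le s$, we say that $A$ has the *anchored isometry property* $\mathrm{AIP}(S,r,\delta)$ if
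$$\|A_S^*A_S-I\|\le\delta,\tag{2}$$
$$\delta_{2r}\le\delta,\tag{3}$$
$$\|A_S^*A_R\|\le\delta\sqrt{r/s}\qquad\text{for all }R\subseteq\overline S\text{ with }|R|\le r.\tag{4}$$
Without the factor $\sqrt{r/s}$, this is essentially the weak restricted isometry property of Candès and Plan [7]. The factor is what prevents (GHTP) from ever holding $r$ indices outside $S$. Taking $r\approx s/\ln m$ makes (3) affordable, and most of our work goes into (4), see Theorem 10.

Several ingredients are borrowed. The use of one entropic potential across all scales is due to [6], and the decomposition into level sets goes back to [4, 11]. We also use mirror descent [1], with a regularizer related to that of [10], the counting argument of sample compression [14], and random subsampling in the manner of Maurey. The main new step is Lemma 6.

The following notation is used:

- $x_1^*\ge x_2^*\ge\cdots$ are the sorted absolute entries of $x$;
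- $|T|$ and $\overline T$ are the size and the complement of a set $T$, and $[m]=\{1,\dots,m\}$;
- $x_T$ and $A_T$ are the restrictions to the entries and columns in $T$;
- $\|\cdot\|$ is the spectral norm and $\odot$ is the entrywise product;
- $\varepsilon\in\{\pm1\}^m$ is a uniformly random sign vector, independent of the $t_i$;
- $L=\ln N$, $\Lambda=\ln L$, $\beta=K^2s/m$, $\eta_k=2^{-k}$, and $\bar k=\lceil\log_2m\rceil$.

## 2 Preliminary Results

In Sections 2 and 3, we fix $\delta\in(0,1)$ and an exponent $c>0$ for the failure probability. Constants hidden in $O(\cdot)$ and $\lesssim$ depend only on $K$ and $c$. Until Theorem 10, we assume that $N$ exceeds a number $N_0(K,\delta,c)$ and that
$$K^2sL\le m\le sL^5,\qquad r:=\lceil s/\ln m\rceil.\tag{5}$$
In particular, $\beta\le1/L$, $s/r\le\ln m\le2L$, and $m/r\le2L^6$.

### 2.1 Convex combinations, descriptions, and random signs

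We call the four numbers $\pm1,\pm\mathrm i$ *phases*. For each $\zeta\in\mathbb C$, some phase $\omega$ satisfies $\operatorname{Re}(\bar\omega\zeta)\ge|\zeta|/\sqrt2$. Let $(\psi_a)$ list the $4N$ functions $\omega\phi_\ell/K$. For $q\in\mathbb R^{4N}$, the function $\hat q:=\sum_aq_a\psi_a$ satisfies
$$\sup|\hat q|\le\|q\|_1,\qquad\int|\hat q|^2d\nu\le2\|q\|_2^2.\tag{6}$$
A function is also identified with the vector of its values at $t_1,\dots,t_m$, so $\|\hat q\|_2$ is a norm in $\mathbb C^m$. Let $\Sigma$ be the probability simplex of $\mathbb R^{4N}$, and let
$$\mathcal P:=\{p\in\Sigma:\ \|p\|_2^2\le1/r\}.$$
For every $z\in\mathbb C^N$ with $\|z\|_1\le1$, there is $p\in\Sigma$ such that
$$Az=\frac{2K}{\sqrt m}\,\hat p,\qquad\|p\|_2\le\frac{\|z\|_2}{2}+\frac1{2\sqrt N}.\tag{7}$$
To obtain it, split the real and imaginary parts of $z/2$ into positive and negative parts, then spread the missing mass uniformly.

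Suppose that the $t_i$ are fixed. A *description* of an object is a binary string from which the object is reconstructed by a fixed rule. The rule may use the system, the set $S$, and the $t_i$, but not the signs $\varepsilon$ or the vectors being approximated. Strings are made self-delimiting at the price of a constant factor, so they can be concatenated. The point is that at most $2^B$ objects have a description of length $B$. When descriptions accumulate over scales, we use
$$\sum_k4^{-k}\sum_{j\le k}b_j\le\frac43\sum_j4^{-j}b_j\qquad(b_j\ge0).\tag{8}$$

Talagrand's inequality [16] implies that, if a closed convex set $\mathcal C\subseteq\mathbb R^I$ contains at least half of $\{\pm1\}^I$, then
$$\mathbb P\big(\operatorname{dist}(\varepsilon_I,\mathcal C)>t\big)\le2e^{-t^2/16}.\tag{9}$$

**Lemma 1.** Suppose that each nonempty binary string is assigned a set $I\subseteq[m]$ and a closed convex set $\mathcal C\subseteq[-1,1]^I$ containing at least half of $\{\pm1\}^I$. The set $\mathcal C$ may depend on the signs outside $I$. With probability at least $1/2$, every string satisfies $\operatorname{dist}(\varepsilon_I,\mathcal C)\le8\sqrt B$, where $B$ is its length.

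*Proof.* Apply (9) conditionally on the signs outside $I$, and note that $\sum_{B\ge1}2^B\cdot2e^{-4B}<1/2$. $\square$

### 2.2 Adaptations of known arguments

This subsection puts the entropic descent of [6] in the form that we need. Let $g(x)=x\ln x+g_0(x)$, where $g_0$ is convex and continuously differentiable on $[0,1]$. Set
$$F(q):=\sum_ag(q_a),\qquad D(p,q):=F(p)-F(q)-\langle\nabla F(q),p-q\rangle\ge0.$$
If $q$ is uniform and $p\in\Sigma$, then $D(p,q)=F(p)-F(q)$. For $q\in\Sigma$ with positive entries, the *correction* of $q$ at a point $t$, with phase $\omega$ and scale $k\geq 0$, is
$$q^+:=\operatorname*{argmin}_{q'\in\Sigma}\big\{D(q',q)-\theta\operatorname{Re}(\bar\omega\,\widehat{q'}(t))\big\},\qquad\theta:=\eta_k/100.$$

**Lemma 2.** The entries of $q^+$ are positive and satisfy
$$|g'(q_a^+)-g'(q_a)|\le2\theta,\qquad|q_a^+-q_a|\le3\theta q_a.$$
If $p\in\Sigma$ and $\operatorname{Re}(\bar\omega(\hat p-\hat q)(t))\ge\eta_k/6$, then $D(p,q)-D(p,q^+)\ge\eta_k^2/800$.

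*Proof.* Since $g'(0+)=-\infty$, the minimizer has positive entries. Hence, for some multiplier $\mu$,
$$g'(q_a^+)-g'(q_a)=\theta\operatorname{Re}(\bar\omega\psi_a(t))-\mu.$$
The left-hand sides can be neither all positive nor all negative, so $|\mu|\le\theta$. This gives the first inequality. As $g_0'$ is nondecreasing, we get $|\ln(q_a^+/q_a)|\le2\theta$, which gives the second. Finally,
$$
\begin{aligned}
D(p,q)-D(p,q^+)&=D(q^+,q)+\langle\nabla F(q^+)-\nabla F(q),p-q^+\rangle\\
&\ge\theta\operatorname{Re}\big(\bar\omega(\hat p-\widehat{q^+})(t)\big)\ge\theta(\eta_k/6-3\theta)\ge\eta_k^2/800.\qquad\square
\end{aligned}
$$

**Corollary 3.** Let $p\in\Sigma$ and $U_0,U_1,\ldots\subseteq[m]$, and let $q^{-1}$ be uniform. There are $q^k\in\Sigma$ and integers $n_k\geq 0$ such that
$$|\hat p-\hat q^k|\le\eta_k\ \text{ on }U_k,\qquad\sum_k4^{-k}n_k\lesssim L.$$
Given $q^{k-1}$, the vector $q^k$ is described by $O((n_k+1)\ln m)$ bits. If $k\le\bar k$, if $U_k$ is also given, and if $|U_k|\le4^kL^{500}$, then $O(\Lambda n_k+4^k+L)$ bits suffice.

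*Proof.* Take $g_0=0$. Starting from $q^{k-1}$, perform corrections of scale $k$, with suitable phases, as long as the error exceeds $\eta_k$ at some index of $U_k$. Let $n_k$ be their number. Lemma 2 and $D(p,q^{-1})\le\ln(4N)$ bound the weighted sum. Listing the corrections gives the first description.

When $g_0=0$, a correction multiplies $q_a$ by $\exp(\theta\operatorname{Re}(\bar\omega\psi_a(t)))$ and renormalizes, so the order of the corrections is irrelevant. It is enough to specify $n_k$, using $O(L)$ bits, and then a multiset of $n_k$ corrections. With $x=L^{-500}$, the number of such multisets is at most
$$\binom{4|U_k|+n_k}{n_k}\le x^{-n_k}(1+x)^{4|U_k|+n_k}\le\exp\big(O(\Lambda n_k+4^k)\big).\qquad\square$$

**Lemma 4.** Let $f,f^0,f^1,\ldots\in\mathbb C^m$ satisfy $\|f\|_\infty\le1$ and $\|f-f^k\|_\infty\le\eta_k$, and let $h\ge1$ be an integer. For $0\le k\le\bar k$, define
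$$I_k:=\{i\notin I_0\cup\dots\cup I_{k-1}:|f_i^{k+h}|\ge2\eta_k\},\qquad w^k:=(f^{k+h})_{I_k}.$$
With $w:=\sum_kw^k$, one has
$$\|w^k\|_\infty\le7\eta_k,\qquad\|w\|_2\le2\|f\|_2,\qquad\|f-w\|_2\le2^{-h}\|f\|_2+3/\sqrt m.$$

*Proof.* Outside $I_0\cup\dots\cup I_k$ we have $|f_i|\le3\eta_k$. Thus $|f_i|\le3/m$ outside all the sets. On $I_k$ we have $\eta_k\le|f_i|\le6\eta_k$ and $|f_i-w_i|\le2^{-h}\eta_k\le2^{-h}|f_i|$. $\square$

The next statement is a variant of the main result of [6]. We include a proof because that paper treats flat square matrices and a different sampling model.

**Proposition 5.** If $m\ge CsL$ with $C=C(K,\delta,c)$, then $\delta_{2r}\le\delta$ with probability at least $1-N^{-c-1}$.

*Proof.* For $r=1$, apply Hoeffding's inequality to the entries of $A^*A$. Suppose that $r\ge2$, so that $r\ln m\le2s$, and fix the $t_i$. For $p\in\Sigma$, apply Corollary 3 with $U_k=[m]$ and then Lemma 4 with $f=\hat p$. The vectors $w^k$ have descriptions of lengths $B_k\ge\ln m$ with $\sum_k4^{-k}B_k\lesssim4^hL\ln m$.

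By Hoeffding's inequality and a union bound, outside an event of probability $1/m$, every vector $v$ with a description of length $B\ge\ln m$ satisfies $|\sum_i\varepsilon_i|v_i|^2|\le3\sqrt B\|v\|_\infty\|v\|_2$. Then, for all $p\in\Sigma$,
$$\Big|\sum_i\varepsilon_i|\hat p_i|^2\Big|\le21\sum_k\eta_k\sqrt{B_k}\|w^k\|_2+3\|\hat p\|_2\|\hat p-w\|_2\le2^{2-h}\|\hat p\|_2^2+O(8^hL\ln m).$$
On the exceptional event, the left-hand side is at most $m$. Apply this through (7) to $z/\sqrt{2r}$, where $z$ ranges over the $2r$-sparse unit vectors. Symmetrization gives
$$\mathbb E\delta_{2r}\le2\,\mathbb E\sup_z\Big|\sum_i\varepsilon_i|(Az)_i|^2\Big|\le2^{3-h}(1+\mathbb E\delta_{2r})+O(8^hsL/m).$$
Choosing $h$ and then $C$ yields $\mathbb E\delta_{2r}\le\delta/2$.

For an empirical average indexed by functions with values in $[0,M]$ and mean one, the largest deviation $Y$ from the mean satisfies $\mathbb P(Y\ge\mathbb EY+t)\le\exp(-t^2m/(7M))$ whenever $t,\mathbb EY\le1$, by [9, Theorem 8.42]. We conclude by taking the functions $|\sum_\ell z_\ell\phi_\ell|^2$, with $M=2K^2r$ and $t=\delta/2$. $\square$

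### 2.3 New arguments

Let $\mathcal E_0$ be the event that $\|A_S\|^2\le2$ and $\delta_r\le1$. On this event, splitting a vector into blocks of $r$ entries of decreasing magnitude gives $\|Av\|_2\le\sqrt2(\|v\|_2+\|v\|_1/\sqrt r)$. Therefore
$$\|\hat q\|_2^2\le\frac{4m}r\big(2r\|q\|_2^2+1\big)\qquad\text{for all }q\in\Sigma.\tag{10}$$
For $p\in\mathcal P$, define $J_k:=\{i:|\hat p(t_i)|\ge\eta_k\}$, which is empty for $k<0$. Then
$$\|\hat p\|_2^2\le12m/r,\qquad|J_k|\le4^kL^8.\tag{11}$$

The matrix $G:=A_SA_S^*$ has norm at most $2$ on $\mathcal E_0$, and its entries have modulus at most $\beta$. Put $\alpha:=L^{-63}$ and call two distinct indices $i,i'\in[m]$ *neighbors* if $|G_{i,i'}|\ge\alpha$. On $\mathcal E_0$, each index has at most $4/\alpha^2$ neighbors. Write $G=G^{\rm near}+G^{\rm far}$, where $G^{\rm near}$ keeps the diagonal and the entries between neighbors. If each index of a set $T$ has at most $d-1$ neighbors in $T$, then bounding row sums gives
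$$|v^*G^{\rm near}v|\le d\beta\|v\|_2^2\qquad\text{for }\operatorname{supp}(v)\subseteq T.\tag{12}$$

Approximating $\hat p$ at all the samples has weighted cost $L\ln m$, which is one logarithm too many. The next two lemmas locate more cheaply the part of $J_k$ on which $G$ can be large. The first one corrects $d$ neighboring samples in a row, so that only one of them must be named in full. Large coefficients are slowed down by the regularizer. Orthonormality then makes it unlikely that the first corrections remove the error at the remaining samples.

Let $\mathcal D:=\{1,2,4,\dots,\bar d\}$, where $\bar d$ is the largest power of two not exceeding $L/\Lambda$.

**Lemma 6.** There is an event $\mathcal E_1$ of probability at least $1-N^{-c-1}$ such that the following holds on $\mathcal E_0\cap\mathcal E_1$. For all $p\in\mathcal P$ and $d\in\mathcal D$, there are sets $V_{k,d}\subseteq[m]$, $0\le k\le\bar k+1$, such that

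1. $|V_{k,d}|\le4^kL^8$;
2. the sets $V_{k,d}$ have descriptions of lengths $B_k$ with $\sum_k4^{-k}B_k\lesssim L^2/d$;
3. every index of $J_k\setminus V_{k,d}$ has fewer than $d-1$ neighbors in $J_k\setminus V_{k,d}$.

In particular, $J_k\subseteq V_{k,1}$.

*Proof.* Fix $d$, set $C_1:=2c+270$ and $\kappa:=m^{-1}e^{-C_1L/d}$, and use the corrections associated with
$$g(x):=x\ln x+d\big[(x+\kappa)\ln(1+x/\kappa)-x\big]+rx^2.$$

*Records.* A *round* consists of a scale $0\le k\le\bar k+1$, a list of $d$ indices in $[m]$, and a phase for each index. Its first index is the *leader*, and the others are *followers*. A *record* is a finite sequence of rounds in which no index occurs twice. It is *admissible* if every follower is a neighbor of its leader.

A record is executed as follows, starting from the uniform vector $q$. Let $q^\circ$ be the state at the beginning of the current round, whose indices are visited in order. An index $i$ is *skipped* if $|\hat q(t_i)-\hat q^\circ(t_i)|>\eta_k/6$. Otherwise $q$ is corrected at $t_i$ with the prescribed phase and scale. Leaders are never skipped, and the execution does not involve $p$.

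Let $\mathcal E_1$ be the event that, for every $d\in\mathcal D$, every admissible record has at most half of its indices skipped.

*Probability of $\mathcal E_1$.* The derivatives of the three summands of $g$ are increasing, so Lemma 2 bounds the change of each of them by $2\theta$. Hence one correction satisfies
$$|q_a^+-q_a|\le3\theta\min\{q_a,(q_a+\kappa)/d\}.$$
Separate the entries with $q_a>\kappa$ from the others. This writes $q^+-q$ as the sum of a vector of $\ell_1$-norm at most $6\theta/d$ and a vector of $\ell_2$-norm at most $3\theta\sqrt\kappa$. At any moment of a round, we thus have
$$q-q^\circ=b+b',\qquad\|b\|_1\le6\theta,\qquad\|b'\|_2\le3d\theta\sqrt\kappa.$$
A skip at a point $t$ forces $|\widehat{b'}(t)|\ge10\theta$. By (6), this happens on a set of $\nu$-measure at most $d^2\kappa$.

Fix a record and reveal its sampling points in order. As the indices are distinct, each point is independent of the state in which it is visited. Conditionally on the past, a follower is therefore skipped with probability at most $d^2\kappa$. Moreover, orthonormality gives $\mathbb E(|G_{i,i'}|^2\mid t_i)\le1/m$ for $i'\ne i$. So a follower is a neighbor of its leader with conditional probability at most $1/(m\alpha^2)$.

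There are at most $[(\bar k+2)(4m)^d]^\rho$ records with $\rho$ rounds, and at most $2^{d\rho}$ choices of skipped positions. Use the first probability bound at the skipped positions and the second at the other followers. The probability that some admissible record with $\rho$ rounds has more than $d\rho/2$ skips is at most
$$\Big[(\bar k+2)\,m\,(8d^2/\alpha^2)^d\,e^{-C_1L/2}\Big]^\rho\le\big[e^{3L}e^{129L}e^{-C_1L/2}\big]^\rho=N^{-(c+3)\rho}.$$
Here we used $d\le L/\Lambda$. Summing over $\rho\ge1$ and $d\in\mathcal D$ gives the announced probability.

*Construction of the sets.* Let $p\in\mathcal P$. The bracket in the definition of $g$ lies between $0$ and $x\ln(1+x/\kappa)$. By Jensen's inequality, the initial value of $D(p,q)$ is at most
$$\ln(4N)+d\ln\big(1+1/(r\kappa)\big)+1\lesssim L.$$
We build one admissible record, going through the scales $k=0,\dots,\bar k+1$. At scale $k$, call an index *wrong* if it has not been used and $|\hat p(t_i)-\hat q(t_i)|\ge\eta_k/2$. As long as some wrong index has $d-1$ wrong neighbors, append and execute the round formed by these $d$ indices. Choose its phases so that $\operatorname{Re}(\bar\omega(\hat p-\hat q^\circ)(t_i))\ge\eta_k/3$.

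Every index that is not skipped satisfies the hypothesis of Lemma 2. So $D(p,q)$ decreases, and the numbers $n_k$ of corrections at scale $k$ satisfy $\sum_k4^{-k}n_k\lesssim L$. On $\mathcal E_1$, the number $\rho_k$ of rounds up to the end of scale $k$ satisfies $d\rho_k\le2(n_0+\dots+n_k)$. Hence (8) gives
$$\sum_k4^{-k}\rho_k\lesssim L/d.$$

At the end of scale $k$, let $V_{k,d}$ consist of the used indices and of those with $|\hat q(t_i)|\ge\eta_k/2$. All indices of $J_k\setminus V_{k,d}$ are wrong, which proves the third claim. Since $r\|p-q\|_2^2\le D(p,q)\lesssim L$, inequality (10) gives $\|\hat q\|_2^2\lesssim L^7$. Together with $d\rho_k\lesssim4^kL$, this proves the first claim.

Finally, a leader and a scale are described by $O(L)$ bits, and a follower with its phase by $O(\Lambda)$ bits. A whole round thus takes $O(L+d\Lambda)=O(L)$ bits. So $V_{k,d}$ is described by $O((\rho_k+1)L)$ bits, which proves the second claim. $\square$

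The second lemma makes the small entries of $G$ negligible.

**Lemma 7.** Assume $\mathcal E_0$. Let $k\ge0$ and let $J\subseteq[m]$ satisfy $|J|\le4^kL^8$. There is a set $W$ with $|W|\le4^kL^{400}$ and with a description of length $O(4^k)$ such that
$$|v^*G^{\rm far}v|\le4^kL^{-4}\|v\|_\infty^2\qquad\text{for }\operatorname{supp}(v)\subseteq J\setminus W.$$

*Proof.* Put $M:=4^kL^8$ and $\gamma:=L^{-12}$, and start with $W=\emptyset$. As long as some index has at least $L^9$ neighbors in $J\setminus W$, list this index and add all its neighbors to $W$. At most $4^k/L$ indices are listed. By (12), the restriction of $G^{\rm far}$ to $J\setminus W$ now has norm at most $L^9$. The whole matrix $G^{\rm far}$ has norm at most $\alpha^{-2}$.

Suppose that the conclusion fails for the current $W$. Then $\|(G^{\rm far}v)_{J\setminus W}\|_1>\gamma M$ for some $v$ supported on $J\setminus W$ with $\|v\|_\infty\le1$. Passing to the real or imaginary part and using convexity, we find $\chi\in\{\pm1\}^{J\setminus W}$ with $\|(G^{\rm far}\chi)_{J\setminus W}\|_1>\gamma M/2$. Let
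$$Y:=\{i\in J\setminus W:|(G^{\rm far}\chi)_i|\ge\gamma/4\}.$$
The Cauchy–Schwarz inequality gives $\gamma M/4\le\sqrt{|Y|}\,L^9\sqrt M$, that is, $|Y|\ge L^{-42}M/16$.

Select a random set $T\subseteq J\setminus W$ by keeping each index independently with probability $\tau:=4\alpha/\gamma=4L^{-51}$. For $i\in Y$, the variable $X_i:=(G^{\rm far}\chi_T)_i$ is a sum of independent terms of modulus less than $\alpha$, and $|\mathbb EX_i|\ge\alpha$. After a rotation, its real part has mean $\mu\ge\alpha$, some variance $V$, and centered fourth moment at most $3V^2+\alpha^2V$. Its fourth moment is thus at most $24(\mu^2+V)^2$. The Paley–Zygmund inequality yields $\mathbb P(|X_i|\ge\alpha/2)\ge1/50$.

Since $\mathbb P(|T|>100\tau M)\le1/100$, there is a choice of $T$ with $|T|\le100\tau M$ for which the set
$$\{i\in[m]:|(G^{\rm far}\chi_T)_i|\ge\alpha/2\}$$
contains at least $|Y|/100$ elements of $Y$. Add this set, whose size is at most $4\alpha^{-6}|T|$, to $W$, and list the elements of $T$ with their signs.

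This operation can be performed at most $1600L^{42}$ times, after which the conclusion holds. The total number of listed indices is $O(4^k/L+L^{42}\tau M)=O(4^k/L)$. Each costs $O(L)$ bits and accounts for at most $4\alpha^{-6}=4L^{378}$ elements of $W$. $\square$

## 3 The Anchored Isometry Property of Random Sampling Matrices

This section establishes the main probabilistic result. By symmetrization, condition (4) reduces to a bound on
$$Z:=\sup_{p\in\mathcal P}\|A_S^*(\varepsilon\odot\hat p)\|_2.$$
We give one bound for each term of the minimum in (1). In the two propositions, the sampling points are fixed and probabilities refer to $\varepsilon$.

**Proposition 8.** Assume $\mathcal E_0\cap\mathcal E_1$ and $m\ge sL\Lambda$. Then $Z\lesssim\Lambda\sqrt L$ with probability at least $1/2$.

*Proof.* For $J\subseteq[m]$, let $\Pi(J)$ be the orthogonal projection of $\mathbb C^S$ onto the span of the columns of $A_S^*$ indexed by $J$. Fix $p\in\mathcal P$ and a unit vector $u\in\mathbb C^S$. We must bound $|\langle\varepsilon\odot\hat p,f\rangle|$, where $f:=A_Su$.

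Put $\Pi_k:=\Pi(J_k)$ and $H:=\lceil10\Lambda\rceil$, so that $|J_{k-H}|\le4^kL^{-5}$ by (11). Since the sets $J_k$ are nested, the numbers
$$a_k:=\|(\Pi_k-\Pi_{k-H})u\|_2,\qquad b_k:=\|f_{J_k\setminus J_{k-H}}\|_2$$
satisfy $\sum_ka_k^2\le H$ and $\sum_kb_k^2\le2H$. If $v$ is supported on $J_k$, then $A_S^*v$ lies in the range of $\Pi_k$, and so
$$|\langle v,f\rangle|\le a_k\|A_S^*v\|_2+|\langle A_S^*v,\Pi_{k-H}u\rangle|.\tag{13}$$

*Step 1: covering sets.* Let $W_k$ be given by Lemma 7 for $J=J_k$. For each $J\subseteq[m]$, fix in advance an $L^{-10}$-net of the unit ball of the range of $\Pi(J)$, with at most $(3L^{10})^{2|J|}$ points. Let $\tilde u^k$ be a point of the net for $J_{k-H}$ nearest to $\Pi_{k-H}u$, and set
$$W_k':=\{i:|(A_S\tilde u^k)_i|\ge\eta_kL^{-10}\}.$$
Then $|W_k'|\le2\cdot4^kL^{20}$, and both $J_{k-H}$ and $W_k'$ have descriptions of length $O(4^k)$. For $0\le k\le\bar k+1$ and $d\in\mathcal D$, define
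$$U_{k,d}:=\bigcup_{j\le k}\ \bigcup_{d'\in\mathcal D,\ d'\ge d}\big(V_{j,d'}\cup W_j\cup W_j'\big),\qquad U_{k,2\bar d}:=\emptyset.$$
These sets increase with $k$ and decrease with $d$. They satisfy $J_k\subseteq U_{k,1}$ and $|U_{k+1,d}|\le4^kL^{500}$.

*Step 2: decomposition of $\hat p$.* For each $d$, Corollary 3 provides vectors $q^{k,d}$, $0\le k\le\bar k$, with $|\hat p-\hat q^{k,d}|\le\eta_k$ on $U_{k+1,d}$. Define $w^k\in\mathbb C^m$ as follows. Given $i$, take the largest $d$ such that $i\in U_{k+1,d}$. Set $w_i^k:=\hat q^{k,d}(t_i)$ if such a $d$ exists and this value has modulus at least $2\eta_k$. Set $w_i^k:=0$ otherwise. Then
$$w^0=0,\qquad\operatorname{supp}(w^k)\subseteq J_k,\qquad\|\hat p-w^k\|_\infty\le3\eta_k.$$
For $1\le k\le\bar k$, let $\Delta^{k,d}$ be the restriction of $w^k-w^{k-1}$ to $U_{k,d}\setminus U_{k,2d}$. It is supported on $J_k$ and satisfies $\|\Delta^{k,d}\|_\infty\le9\eta_k$. Moreover,
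$$\Big\|\hat p-\sum_{k,d}\Delta^{k,d}\Big\|_2\le3,\qquad\beta\sum_{k,d}\|\Delta^{k,d}\|_2^2\lesssim\beta\sum_k\eta_k^2|J_k|\lesssim\beta\|\hat p\|_2^2\lesssim L.\tag{14}$$

On $U_{k,d}$, the definitions of $w^k$ and $w^{k-1}$ involve only parameters $d'\ge d$. Hence $\Delta^{k,d}$ is determined by the sets $U_{j,d'}$ with $j\le k+1$ and the vectors $q^{j,d'}$ with $j\le k$, where $d'\ge d$. For each $d'$, the weighted cost is $O(L^2/d')$ for the sets $V_{j,d'}$, by Lemma 6, and $O(\Lambda L)=O(L^2/d')$ for the vectors, by the second description in Corollary 3. The sets $W_j$, $W_j'$, and $J_{j-H}$ add $O(\bar k)=O(L)$. By (8), the pairs $(\Delta^{k,d},J_{k-H})$ have descriptions of lengths $B_{k,d}$ with
$$\sum_k4^{-k}B_{k,d}\lesssim L^2/d.\tag{15}$$

*Step 3: the signs.* To a string describing a pair $(\Delta,J)$, assign the convex set of all $\xi\in[-1,1]^m$ such that
$$\|A_S^*(\xi\odot\Delta)\|_2^2\le4\beta\|\Delta\|_2^2,\qquad\|\Pi(J)A_S^*(\xi\odot\Delta)\|_2^2\le8|J|\,\|\Delta\|_\infty^2.$$
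For random signs, the left-hand sides have expectations at most $\beta\|\Delta\|_2^2$ and $2|J|\|\Delta\|_\infty^2$. So this set contains at least half of the sign vectors. We work on the event of Lemma 1, which does not depend on $p$ or $u$. For each $(k,d)$, it gives a point $\xi$ of the corresponding set such that
$$\varepsilon\odot\Delta^{k,d}=\xi\odot\Delta^{k,d}+\zeta,\qquad\|\zeta\|_\infty\le18\eta_k,\qquad\|\zeta\|_2\le72\eta_k\sqrt{B_{k,d}}.$$
By (13) and the bound on $|J_{k-H}|$,
$$|\langle\xi\odot\Delta^{k,d},f\rangle|\lesssim a_k\sqrt\beta\,\|\Delta^{k,d}\|_2+L^{-2}.\tag{16}$$
If $d=\bar d$, we split the support of $\zeta$ into its parts outside and inside $J_{k-H}$ to get
$$|\langle\zeta,f\rangle|\lesssim b_k\eta_k\sqrt{B_{k,\bar d}}+L^{-2}.\tag{17}$$
If $d<\bar d$, the support of $\zeta$ lies in $J_k$ and avoids $V_{k,2d}$, $W_k$, and $W_k'$. Lemma 6, inequality (12), and Lemma 7 then give
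$$\|A_S^*\zeta\|_2^2=\zeta^*G\zeta\le2d\beta\|\zeta\|_2^2+O(L^{-4}).$$
The definitions of $W_k'$ and $\tilde u^k$, together with (11), give
$$|\langle A_S^*\zeta,\Pi_{k-H}u\rangle|\le\|\zeta\|_1\eta_kL^{-10}+\sqrt2\|\zeta\|_2L^{-10}\lesssim L^{-2}.$$
Substituting these two bounds into (13), we obtain
$$|\langle\zeta,f\rangle|\lesssim a_k\sqrt{d\beta}\,\eta_k\sqrt{B_{k,d}}+L^{-2}.\tag{18}$$

*Step 4: summation.* There are $O(L\Lambda)$ pairs $(k,d)$, so the terms $L^{-2}$ add up to $O(1)$. We sum (16), (17), and (18) by the Cauchy–Schwarz inequality, using (14) and (15). The result is
$$|\langle\varepsilon\odot\hat p,f\rangle|\lesssim1+\sqrt{|\mathcal D|HL}+\sqrt{HL^2/\bar d}+|\mathcal D|\sqrt{H\beta L^2}.$$
Each term is $O(\Lambda\sqrt L)$, because $|\mathcal D|,H\lesssim\Lambda$, $\bar d\ge L/(2\Lambda)$, and $\beta L\Lambda\lesssim1$. $\square$

When $N$ is very large, it is cheaper to describe $A_Su$ than $\hat p$.

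**Proposition 9.** Assume $\mathcal E_0$ and let $h\ge1$ be an integer. With probability at least $1/2$,
$$Z\lesssim\sqrt L+2^{-h}\sqrt{m/r}+2^h\ln m.$$

*Proof.* Let $u\in\mathbb C^S$ be a unit vector and put $f:=A_Su/\sqrt\beta$, so that $\|f\|_\infty\le1$. We approximate $u$ by the perceptron algorithm, starting from $u'=0$. At scale $k=0,1,\dots$, as long as some index satisfies $|(A_S(u-u'))_i|>\sqrt\beta\,\eta_k$, add to $u'$ the $i$th column of $A_S^*$ multiplied by $\omega\eta_k/\sqrt{2\beta}$. For a suitable phase $\omega$, this decreases $\|u-u'\|_2^2$ by at least $\eta_k^2/2$. The numbers $n_k$ of steps therefore satisfy $\sum_k4^{-k}n_k\le2$.

Let $f^k:=A_Su'/\sqrt\beta$ at the end of scale $k$. Apply Lemma 4, and put $v^k:=\sqrt\beta\,w^k$ and $v:=\sum_kv^k$. Then $\|v\|_2^2\le8$, and the families $(I_j,v^j)_{j\le k}$ have descriptions of lengths $B_k$ with $\sum_k4^{-k}B_k\lesssim4^h\ln m$.

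We define $\xi^k\in[-1,1]^{I_k}$ recursively. Set $\Gamma_{-1}:=4N$ and
$$\Gamma_k:=\sum_a\exp\Big(\sqrt L\sum_{j\le k}\operatorname{Re}\langle\xi^j\odot\psi_a,v^j\rangle\Big).$$
Given $\xi^0,\dots,\xi^{k-1}$, let $\xi^k$ be the point nearest to $\varepsilon_{I_k}$ in the convex set defined by
$$\Gamma_k\le2\exp(L\|v^k\|_2^2/2)\,\Gamma_{k-1}.$$
By $\cosh t\le e^{t^2/2}$ and Markov's inequality, this set contains at least half of the sign vectors. It depends only on $(I_j,v^j)_{j\le k}$ and on signs outside $I_k$. On the event of Lemma 1, we thus have $\|\varepsilon_{I_k}-\xi^k\|_2\le8\sqrt{B_k}$ for all $u$ and $k$.

Let $\xi:=\sum_k\xi^k$ and $p\in\mathcal P$. Since $\ln\Gamma_{\bar k}\lesssim L$ and $\hat p$ is a convex combination of the $\psi_a$, we have $\operatorname{Re}\langle\xi\odot\hat p,v\rangle\lesssim\sqrt L$. Next, by (11) and $s/r\le\ln m$,
$$|\langle(\varepsilon-\xi)\odot\hat p,v\rangle|\lesssim\sqrt\beta\sum_k\eta_k\sqrt{B_k}\,\|\hat p_{I_k}\|_2\lesssim2^h\sqrt{\beta\ln m}\,\|\hat p\|_2\lesssim2^h\ln m.$$
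Finally, Lemma 4 gives $|\langle\varepsilon\odot\hat p,A_Su-v\rangle|\lesssim2^{-h}\sqrt{m/r}+1$. Adding the three estimates and maximizing over $u$ and $p$ proves the claim. $\square$

We now drop the standing assumptions (5) and $N>N_0$.

**Theorem 10.** For $K\ge1$, $\delta\in(0,1)$, and $c>0$, there is a constant $C=C(K,\delta,c)$ with the following property. Let $N\ge16$, let $S$ be a fixed set of $s\geq 1$ indices, and let $A\in\mathbb C^{m\times N}$ be the random sampling matrix of a bounded orthonormal system with constant $K$. If (1) holds, then there is an integer $1\le r\le s$ such that $A$ satisfies $\mathrm{AIP}(S,r,\delta)$ with probability at least $1-N^{-c}$.

*Proof.* The inequality $\delta_{2s}\le\delta$ implies $\mathrm{AIP}(S,s,\delta)$. If $N\le N_0$, it holds with the required probability for large $C$, by Hoeffding's inequality applied entrywise. By [9, Theorem 12.31], it also holds with probability at least $1-N^{-L^3}$ when $m\ge C'K^2\delta^{-2}sL^4$, where $C'$ is absolute. This covers the case $N>N_0$ and $m>sL^5$. Since (1) implies $m\ge CsL$, we may now assume (5).

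By [9, Theorem 12.12], condition (2) fails with probability at most $2s\exp(-3\delta^2m/(8K^2s))\le N^{-c-1}$. Proposition 5 gives the same bound for (3). These two conditions imply $\mathcal E_0$.

Condition (4) states that $Y:=\sup_z\|A_S^*Az\|_2\le\delta/\sqrt s$, where $z$ ranges over the $r$-sparse vectors supported in $\overline S$ with $\|z\|_2\le1/\sqrt r$. For each such $z$, the vector $A_S^*Az$ is a sum of $m$ independent centered terms, and
$$\mathbb E\|A_S^*Az\|_2^2\le\beta/r\le\delta^2/(8s)$$
for large $C$. Its norm is thus less than $\delta/(2\sqrt s)$ with probability at least $1/2$. This is the hypothesis of the symmetrization inequality for probabilities [17, Lemma 2.3.7]. Together with (7), that inequality gives
$$\mathbb P\Big(Y>\frac\delta{\sqrt s}\Big)\le4\,\mathbb P\Big(\sup_z\|A_S^*(\varepsilon\odot Az)\|_2>\frac\delta{4\sqrt s}\Big)\le4\,\mathbb P\Big(Z>\frac\delta{8K}\sqrt{\frac ms}\Big).$$

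Fix sampling points in $\mathcal E_0\cap\mathcal E_1$. We claim that, for large $C$, the inequality $Z\le\frac\delta{16K}\sqrt{m/s}$ holds with probability at least $1/2$. If $m\ge CsL\Lambda^2$, this follows from Proposition 8. If $m\ge Cs(L+\ln^3s)$, apply Proposition 9 with $2^h$ between $\lambda\sqrt{\ln m}$ and $2\lambda\sqrt{\ln m}$ to get
$$Z\lesssim\sqrt L+\lambda^{-1}\sqrt{m/s}+\lambda\ln^{3/2}m.$$
As $\ln^3m\le4\ln^3s+4\ln^3(m/s)$, the claim follows by choosing $\lambda$ and then $C$ large.

The quantity $Z$ is a convex and $\sqrt2$-Lipschitz function of $\varepsilon$. By (9), it exceeds $\frac\delta{8K}\sqrt{m/s}$ with probability at most $N^{-c-1}$. Including the failure of $\mathcal E_0\cap\mathcal E_1$, the total failure probability of (2), (3), and (4) is at most $18N^{-c-1}\le N^{-c}$. $\square$

## 4 Recovery via Graded Hard Thresholding Pursuit

The analysis of (GHTP) is deterministic. It maintains two facts together: few selected indices lie outside $S$, and the $n$th iterate is a near-best $n$-term approximation of $x$. We write $\sigma_n:=(\sum_{j>n}(x_j^*)^2)^{1/2}$. Ties in $(\mathrm{GHTP}_1)$ may be broken arbitrarily.

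**Proposition 11.** Suppose that $A$ satisfies $\mathrm{AIP}(S,r,1/100)$. Let $x$ be supported in $S$, with $s'\ge1$ nonzero entries, and let $\|e\|_2\le x_{s'}^*/100$. Then (GHTP) applied to $y=Ax+e$ satisfies
$$\|x-x^n\|_2\le3\sigma_n+3\|e\|_2\quad(0\le n\le s'),\qquad S^{s'}=\operatorname{supp}(x).$$

*Proof.* Put $\delta:=1/100$. Conditions (2), (3), and (4) imply that $\|A_U^*A_U-I\|\le3\delta$ for every $U\supseteq S$ with $|U\setminus S|\le2r$. We prove by induction on $n\le s'$ that
$$|S^n\setminus S|<r,\qquad\|x_{\overline{S^n}}\|_2\le2\sigma_n.\tag{19}$$
This is clear for $n=0$. For $n=s'$, it gives $S^{s'}=\operatorname{supp}(x)$.

Assume (19), and set $v:=x-x^n$ and $w:=(A^*A-I)v+A^*e$. The vector thresholded at the next iteration is $x+w$, and the normal equations read $v_{S^n}=-w_{S^n}$. For $U\supseteq S\cup S^n$ with $|U\setminus S|\le2r$, we have
$$\|w_U\|_2\le3\delta\|v\|_2+2\|e\|_2.$$
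Since $\|v\|_2\le\|x_{\overline{S^n}}\|_2+\|w_{S^n}\|_2$, we obtain $\|v\|_2\le3\sigma_n+3\|e\|_2$, which is the announced error bound.

Now let $n<s'$. Then $\sigma_n>0$ and $\sqrt{s'-n}\,\|e\|_2\le\sigma_n/100$. Consequently, for every $U$ as above,
$$\|v\|_2\le4\sigma_n,\qquad\|w_U\|_2\le0.14\,\sigma_n.\tag{20}$$
Let $\mu$ be the maximum of $\|w_R\|_2$ over $R\subseteq\overline S$ with $|R|\le r$. The normal equations give $\|v_{\overline S}\|_2\le\mu$. By (3) and (4), $\mu\le\delta\sqrt{r/s}\,\|v\|_2+\delta\mu+2\|e\|_2$, and therefore
$$\mu\le0.05\sqrt{r/s}\,\sigma_n+3\|e\|_2.$$

Suppose that $S^{n+1}$ contains $r$ indices outside $S$. At one of them, $|x_\ell+w_\ell|=|w_\ell|\le\mu/\sqrt r$. So every unselected entry of $x+w$ has modulus at most $\mu/\sqrt r$. There is also a set $T\subseteq\operatorname{supp}(x)$ of $s'-n$ unselected indices. It follows that
$$\sigma_n\le\|x_T\|_2\le\|w_S\|_2+\sqrt{s'-n}\,\mu/\sqrt r\le(0.14+0.05+0.03)\,\sigma_n,$$
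a contradiction. Hence $|S^{n+1}\setminus S|<r$, and (20) applies to $U:=S\cup S^n\cup S^{n+1}$.

Let $Q\subseteq S$ index $n+1$ largest absolute entries of $x$. By the choice of $S^{n+1}$,
$$\|x_{\overline{S^{n+1}}}\|_2\le\|(x+w)_{U\setminus S^{n+1}}\|_2+\|w_U\|_2\le\|(x+w)_{U\setminus Q}\|_2+\|w_U\|_2\le\sigma_{n+1}+0.28\,\sigma_n.$$
If $\sigma_{n+1}\ge\sigma_n/2$, this is at most $2\sigma_{n+1}$. Otherwise $x_{n+1}^*=(\sigma_n^2-\sigma_{n+1}^2)^{1/2}>0.86\,\sigma_n$, while the entries of $x$ outside $Q$ have modulus less than $\sigma_n/2$. By (20), the absolute entries of $x+w$ then exceed $0.72\,\sigma_n$ on $Q$ and are less than $0.64\,\sigma_n$ on $U\setminus Q$. Thus $S^{n+1}=Q$ and $\|x_{\overline{S^{n+1}}}\|_2=\sigma_{n+1}$. In both cases, (19) holds for $n+1$. $\square$

The main result follows.

**Theorem 12.** Let $N\ge16$, let $S$ be a fixed set of $s\geq 1$ indices, and let $A\in\mathbb C^{m\times N}$ be the random sampling matrix of a bounded orthonormal system with constant $K$. Suppose that
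$$m\ge Cs\min\big\{\ln(N)(\ln\ln N)^2,\ \ln N+\ln^3s\big\}.$$
With probability at least $1-N^{-c}$, the following holds simultaneously for all $x\in\mathbb C^N$ with support $S$ and all $e\in\mathbb C^m$ with $\|e\|_2\le x_s^*/100$: after exactly $s$ iterations of (GHTP) on $y=Ax+e$,
$$S^s=S\qquad\text{and}\qquad\|x-x^s\|_2\le3\|e\|_2.$$
On the same event, the analogous statement holds for every nonempty subset of $S$, with $s$ replaced by its size. The constant $C$ depends only on $K$ and $c$.

*Proof.* Combine Theorem 10, for $\delta=1/100$, with Proposition 11. $\square$

**Remark 13.** (a) The order $s\ln N$ is necessary for this failure probability, by the Dirac comb example of [8]. In the Fourier or Walsh case, let $x$ be the indicator of a subgroup of size $s\ge2$. Then $Ax=0$ with probability $(1-1/s)^m\ge4^{-m/s}$, which exceeds $N^{-c}$ unless $m\ge cs\ln(N)/\ln4$.

(b) Theorem 12 cannot be deduced from any uniform guarantee. Take Walsh matrices with $s=\sqrt N$ a power of two. By [2, Theorem 3.1], if the expected number of rows is a small multiple of $s\ln^2N$, then the kernel contains a nonzero $s$-sparse vector with probability tending to one. That result uses Bernoulli sampling. It transfers to our model, since a Bernoulli sample of mean size $2m$ can be coupled to contain our $m$ rows with probability tending to one.

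(c) With $r=s$, Proposition 11 applies to every support as soon as $\delta_{2s}\le1/100$. This covers Gaussian matrices with $m\asymp s\ln(eN/s)$, the ensemble used in the experiments of [3].

## 5 Recovery via Basis Pursuit

The anchored isometry property also implies a robust null space property relative to $S$. This makes the guarantee for $\ell_1$-minimization simultaneous over all sign patterns on $S$. The vector may have a tail outside $S$, and the measurement error need not be small.

**Theorem 14.** Under the assumptions of Theorem 12 on $A$, $S$, and $m$, the following holds with probability at least $1-N^{-c}$. For all $v\in\mathbb C^N$,
$$\|v_S\|_2\le\frac{\|v_{\overline S}\|_1}{50\sqrt s}+3\|Av\|_2.\tag{21}$$
Consequently, for all $x\in\mathbb C^N$ and all $y=Ax+e$ with $\|e\|_2\le\eta$, every minimizer $x^\sharp$ of $\|z\|_1$ subject to $\|y-Az\|_2\le\eta$ satisfies
$$\|x-x^\sharp\|_1\le3\|x_{\overline S}\|_1+13\sqrt s\,\eta.$$

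*Proof.* By Theorem 10, we may assume $\mathrm{AIP}(S,r,\delta)$ with $\delta=1/100$. Split $\overline S$ into blocks $R_0,R_1,\dots$ of size $r$, the last one possibly smaller, in order of decreasing $|v_\ell|$. Then $\sum_{k\ge1}\|v_{R_k}\|_2\le\|v_{\overline S}\|_1/\sqrt r$. Put
$$M:=\max\big\{\|v_S\|_2,\ \sqrt{r/s}\,\|v_{R_0}\|_2\big\}.$$
Restrict the identity $v=A^*Av-(A^*A-I)v$ to $S$ and to $R_0$, and apply (2), (3), and (4) block by block. This gives
$$M\le2\|Av\|_2+2\delta M+\delta\|v_{\overline S}\|_1/\sqrt s,$$
which implies (21).

Now take $v=x^\sharp-x$, so that $\|Av\|_2\le2\eta$. Inequality (21) and the minimality of $x^\sharp$ give, respectively,
$$\|v_S\|_1\le\|v_{\overline S}\|_1/50+6\sqrt s\,\eta,\qquad\|v_{\overline S}\|_1\le\|v_S\|_1+2\|x_{\overline S}\|_1.$$
Solving these two inequalities yields the stated bound. $\square$
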